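# Total-Variation Analysis of the Random-Walk Metropolis Algorithm on Ridged Densities, Out of Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Random-Walk Metropolis algorithm with steps of size $\epsilon$, for a density concentrated within distance $O(\epsilon)$ of a manifold. For an affine manifold and a stationary start, Beskos, Roberts, Thiery and Pillai proved that the chain accelerated by $\epsilon^{-2}$ converges weakly to a diffusion. We keep their smoothness conditions, take a monotone acceptance rule, and add one dissipativity condition. We then show that, from every starting point at distance $\epsilon|u|$ from the ridge, the total variation error of the diffusion approximation after $k\le T\epsilon^{-2}$ steps is at most $C(1+|u|)/k$. This bound is sharp, and without a tail condition no polynomial rate holds. With an extra term of order $\epsilon$, the bound extends to the Metropolis–Hastings rule and to Gibbs densities on compact curved ridges, started anywhere in the basin of attraction.

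## 1. Introduction

Since [14], diffusion limits have been a standard tool for tuning Markov Chain Monte-Carlo algorithms and estimating their cost. Beskos, Roberts, Thiery and Pillai [3] applied this tool to the Random-Walk Metropolis (RWM) algorithm on ridged densities, such as posteriors of inverse problems with small noise. Their Theorem 1 states that, for an affine ridge of thickness $\epsilon$ and a stationary start, the position along the ridge converges weakly to a diffusion on the time scale $\epsilon^{-2}$. They conjecture a similar limit for curved ridges, and they leave the transient phase as an open problem.

In practice the chain starts far from the ridge, $\epsilon$ is fixed, and convergence is measured in total variation. A weak limit at stationarity does not cover this situation. The complexity bounds that [15] deduces from such limits are in a weaker metric and concern typical starting points. Our contributions are the following.

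i. In the affine setting of [3], we bound the total variation error for the *whole state* by $C(1+|u|)/k$, from *every* starting point (Theorem 1). On the diffusive time scale this is $O(\epsilon^2)$ for a start on the ridge and $O(\epsilon)$ for a start at distance one. Convergence of paths out of stationarity and the exact mixing profile follow (Corollary 1).

ii. For compact curved ridges, general transversal profiles, and rules such as $\min(1,e^r)$, we obtain the rate $1/k+\epsilon$ (Theorem 2).

iii. For densities $\exp(A_*-V/\epsilon^2)$ we allow any start in the basin of attraction of the ridge. The diffusion then starts from the end point of the gradient flow of $V$ (Theorem 3).

iv. The bound of Theorem 1 is attained, and the hypotheses of [3] alone give no polynomial rate (Proposition 1).

Later work on ridged targets has concentrated on other samplers [1, 4, 17]. The transient phase of RWM has been analysed for high-dimensional product targets [9]. For slow–fast differential equations, [16] gives optimal weak rates for smooth test functions. Here the test functions are only measurable, and the kernel, which has an atom, does not smooth them.

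Several of our tools are borrowed. The coupling with a frozen chain comes from [3], the drift function is of the type used in [8], and Poisson-equation correctors are classical in averaging (see [16]). The limit map of a flow was used as a slow variable by Katzenberger [10]; see also [11]. The quadratic identity (18) is adapted from finite element estimates for non-smooth data [19, Ch. 3].

Section 2 describes the algorithm and Section 3 states the results. Section 4 treats starts near the ridge and Section 5 the transient phase. Section 6 concludes. Auxiliary proofs are in the Appendix.

## 2. Random-Walk Metropolis near a Manifold

Let $1\le d<n$. The ridge $\mathcal M\subset\mathbb R^n$ is either $\mathbb R^d\times\{0\}$ or a smooth, compact, connected $d$-dimensional submanifold without boundary. Its volume measure is $dx$ and its normal space at $x$ is $N_x$. Fix a closed tube around $\mathcal M$ on which the nearest-point projection is smooth; in the affine case take $\mathbb R^n$. Points of the tube have coordinates $(x,u)$ defined by
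$$w=x+\epsilon u,\qquad x\in\mathcal M,\quad u\in N_x .$$

Let $\pi_X(dx)=e^{A(x)}dx$ and $\mu_x(du)=e^{B(x,u)}du$ be probability measures on $\mathcal M$ and $N_x$. The target density is, exactly or approximately,
$$\pi_\epsilon(x+\epsilon u)=\epsilon^{d-n}e^{A(x)+B(x,u)}. \tag{1}$$
Fix $\ell>0$. From $w$, the RWM chain $(W_k)$ proposes $w+\ell\epsilon Z$ with $Z\sim \mathrm N(0,I_n)$. It accepts with probability $F(\Lambda)$, where
$$\Lambda=\Lambda(Z)=\log\pi_\epsilon(w+\ell\epsilon Z)-\log\pi_\epsilon(w).$$
The coordinates of $W_k$ are $(X_k,U_k)$. The next assumption is always in force.

**Assumption 1.** The function $F:\mathbb R\to(0,1]$ is non-decreasing and $F(r)=e^rF(-r)$.

It implies $F(r)\le\min(1,e^r)$ and $F(r+h)\le e^hF(r)$ for $h\geq0$. In particular $F$ is 1-Lipschitz.

### 2.1. Notation

Given a base point $x$, we split a vector into tangent and normal parts, $v=v^\parallel+v^\perp$. We put $\rho(w)=1+\operatorname{dist}(w,\mathcal M)/\epsilon$, which equals $1+|u|$ in the tube.

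A horizon $T>0$ is fixed. The constants $C,c,p$, and those implied by $\lesssim$ and $O(\cdot)$, may depend on $T$ and on the model. They do not depend on $\epsilon$, time indices or starting points.

A function $h(x,u)$ is *tame* if $|h|\lesssim(1+|u|)^p$ and
$$|h(x,u)-h(x',u')|\lesssim(1+|u|+|u'|)^p\,(|x-x'|+|u-u'|).$$

## 3. Diffusion Limit in Total Variation

Define
$$\Lambda_0=B(x,u+\ell Z^\perp)-B(x,u),\qquad a(x,u)=\mathbb E F(\Lambda_0),\qquad a_0(x)=\int a(x,u)\,\mu_x(du),$$
and $\sigma^2=\ell^2a_0$. Let $\overline X$ be the diffusion on $\mathcal M$ with generator
$$\mathcal L\varphi=\tfrac12e^{-A}\operatorname{div}(e^A\sigma^2\nabla\varphi)=\tfrac12\sigma^2\Delta\varphi+\langle\bar b,\nabla\varphi\rangle,\qquad \bar b=\tfrac12\nabla\sigma^2+\tfrac12\sigma^2\nabla A .$$
In the affine case this is the limit in [3, Theorem 1]. In a chart of a curved ridge it has the form conjectured in [3, Section 6]. We write $\nu_t^x$ for the law of $\overline X_t+\epsilon\overline U$, where $\overline X_0=x$ and, given $\overline X_t$, the vector $\overline U$ has law $\mu_{\overline X_t}$.

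**Assumption 2 (Affine ridge).** The manifold is affine and (1) is exact. The derivatives $F'$, $\nabla A$, $\nabla B$ are globally Lipschitz, $\nabla A$ is bounded, and
$$\langle u,\nabla_uB(x,u)\rangle\le C-c|u|^2 . \tag{2}$$

The Lipschitz conditions are those of [3]. Given the other conditions, $\nabla A$ is bounded exactly when the limiting drift is bounded, which [3] also requires. The new hypotheses are therefore (2) and the monotonicity of $F$.

**Theorem 1.** *Under Assumption 2, for all $\epsilon\in(0,1]$, all $w=x+\epsilon u\in\mathbb R^n$ and all $1\le k\le T\epsilon^{-2}$,*
$$\big\|\mathbb P_w(W_k\in\cdot)-\nu^x_{k\epsilon^2}\big\|_{\rm TV}\le C\,\frac{1+|u|}{k}. \tag{3}$$

**Corollary 1.** *Let Assumption 2 hold.*

*(a) For $w$ and $k$ as in Theorem 1,*
$$\|\mathbb P_w(W_k\in\cdot)-\pi_\epsilon\|_{\rm TV}=\|\mathbb P_x(\overline X_{k\epsilon^2}\in\cdot)-\pi_X\|_{\rm TV}+O\big((1+|u|)/k\big).$$

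*(b) If $W_0=x+\epsilon u_\epsilon$ with $\epsilon^2|u_\epsilon|\to0$, then $(X_{\lfloor t/\epsilon^2\rfloor})_{t\le T}$ converges weakly in the Skorokhod space to $\overline X$ started at $x$.*

Integrating (b) over a stationary start recovers the conclusion of [3, Theorem 1].

### 3.1. Extending Theorem 1

We now allow curvature, and any $F$ satisfying Assumption 1.

**Assumption 3 (General ridge).**

(a) The function $B$ is tame and $C^1$ in $u$. For some $q>1$, we have $\langle u,\nabla_uB\rangle\le C-c|u|^q$ and $|\nabla_uB|\lesssim(1+|u|)^{q-1}$.

(b) The functions $A$ and $a_0$ have bounded Lipschitz gradients.

(c) After multiplication by a constant, which may depend on $\epsilon$, the target satisfies in the tube
$$\pi_\epsilon(x+\epsilon u)=\epsilon^{d-n}\exp\{A(x)+B(x,u)+O(\epsilon(1+|u|)^p)\}.$$

**Theorem 2.** *Under Assumption 3, for all $\epsilon\in(0,1]$, all $w=x+\epsilon u$ in the tube and all $1\le k\le T\epsilon^{-2}$,*
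$$\big\|\mathbb P_w(W_k\in\cdot)-\nu^x_{k\epsilon^2}\big\|_{\rm TV}\le Ce^{-B(x,u)/4}\Big(\frac1k+\epsilon\Big).$$

The next class contains smooth inverse problems with Gaussian noise whose solution set is a compact, connected, regular level set.

**Assumption 4 (Gibbs ridge).** The manifold is compact and $\pi_\epsilon\propto\exp(A_*-V/\epsilon^2)$, where $A_*$ and $V\ge0$ are smooth on $\mathbb R^n$. For $x\in\mathcal M$, we have $V(x)=0$ and the restriction $\Sigma(x)$ of $\nabla^2V(x)$ to $N_x$ is positive definite.

In this case $\mu_x=\mathrm N(0,\Sigma(x)^{-1})$ and $e^{A}\propto e^{A_*}(\det\Sigma)^{-1/2}$. Let $\mathcal B$ be the set of points whose orbit under $\dot w=-\nabla V(w)$ converges to a point of $\mathcal M$, and call that point $\Phi(w)$. It is known that $\mathcal B$ is an open neighbourhood of $\mathcal M$, that $\Phi$ is $C^2$ on $\mathcal B$, and that $D\Phi(x)$ is the orthogonal projection onto the tangent space for $x\in\mathcal M$ [5], [11, Sections 3–4].

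**Theorem 3.** *Let Assumption 4 hold and let $\mathcal K_0\subset\mathcal B$ be compact. There is $C$ such that, for all $\epsilon\in(0,1]$, all $w\in\mathcal K_0$ and all $1\le k\le T\epsilon^{-2}$,*
$$\big\|\mathbb P_w(W_k\in\cdot)-\nu^{\Phi(w)}_{k\epsilon^2}\big\|_{\rm TV}\le C\Big(\frac{\rho(w)}k+\epsilon\Big).$$

### 3.2. Sharpness

**Proposition 1.** *Let $d=1$, $n=2$, $F(r)=1/(1+e^{-r})$ and $A(x)=\mathrm{const}-\sqrt{1+x^2}$, with (1) exact. Fix $t>0$ and let $k=\lfloor t/\epsilon^2\rfloor$.*

*(a) Let $\mu_x=\mathrm N(0,1)$. There are $c,u_1>0$ such that, for small $\epsilon$, $x=0$ and $u_1\le|u|\le1/\epsilon$, the left side of (3) is at least $c|u|/k$.*

*(b) There is a profile $B=B(u)$, satisfying the hypotheses of [3, Theorem 1], for which the left side of (3) at $w=0$ is at least $c(\log\epsilon^{-1})^{-3/2}$ for small $\epsilon$.*

**Remark 1.** The term $\epsilon$ in Theorem 2 is also needed. Take $\pi_\epsilon\propto\exp\{-(|w|-1)^2/2\epsilon^2\}$ on $\mathbb R^2$. At stationarity $(|W_k|-1)/\epsilon$ has density proportional to $(1+\epsilon u)_+e^{-u^2/2}$, which is at distance of order $\epsilon$ from $\mathrm N(0,1)$.

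## 4. Proof for Starts near the Ridge

Put $\beta=2$ under Assumption 2, and $\beta=1$ under Assumption 3 or 4. Let $e_k=k^{-1}+\epsilon^\beta$. This section proves
$$\big\|\mathbb P_w(W_k\in\cdot)-\nu^x_{k\epsilon^2}\big\|_{\rm TV}\lesssim e^{-B(x,u)/4}\,e_k, \tag{4}$$
which contains Theorem 2. All our theorems are trivial for $\epsilon$ bounded away from zero, so we take $\epsilon$ small. Time indices are at most $T\epsilon^{-2}$.

The idea is as follows. The error after $k$ steps is essentially the square of the error after $k/2$ steps, plus two cross terms. Each cross term contains the smooth kernel of the diffusion, and reversibility makes one the adjoint of the other. We estimate them by averaging. A soft limit theorem for a fixed number of steps then starts an induction.

### 4.1. Preliminaries

Lemmas 1–3 are proved in Appendix A.1. Let $m=a_0e^A$.

**Lemma 1.** *Each of Assumptions 2 and 4 implies Assumption 3 with $q=2$. Under Assumption 3, $\inf a_0>0$ and $-C\rho^q\le B\le C-c|u|^q$. Under Assumption 2, the function*
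$$\bar a(x,x')=\int\mathbb E F\big(A(x')-A(x)+B(x',u+\ell Z^\perp)-B(x,u)\big)\,\mu_x(du)$$
*satisfies*
$$e^{A(x)}\bar a(x,x')=\sqrt{m(x)m(x')}\,\big(1+O(|x-x'|^2)\big). \tag{5}$$

For $|v|\le\epsilon^{-1/2}$, Taylor expansion of the projection shows that the coordinates $(x',u')$ of $x+\epsilon v$ satisfy
$$x'=x+\epsilon v^\parallel+O(\epsilon^2|v|^2),\qquad u'=v^\perp+O(\epsilon|v|^2). \tag{6}$$
Lebesgue measure is $\epsilon^{n-d}(1+O(\epsilon|u|))\,dx\,du$. There are no error terms in the affine case. Normalise $\pi_\epsilon$ as in Assumption 3(c). Then, for some $p_0\ge2$,
$$\pi_\epsilon(x+\epsilon v)=\epsilon^{d-n}\exp\{A(x)+B(x,v^\perp)+O(\epsilon(1+|v|)^{p_0})\}, \tag{7}$$
and $B(x',u')-B(x,v^\perp)$ obeys the same error bound.

*Truncation.* Let $L=\epsilon^{-1/(4p_0)}$ and $\mathsf S=\{x+\epsilon u:|u|\le L\}$. Until the last step of this section, the chain lives on $\mathsf S$ and rejects every proposal that leaves $\mathsf S$ or has $|Z|>L$. Its kernel $P$ is reversible for $\pi_\epsilon$ restricted to $\mathsf S$. The $x$-marginal of this restriction is $r_\epsilon\pi_X$, with $r_\epsilon=1+O(\epsilon^\beta)$.

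The acceptance probability is $\alpha=\chi F(\Lambda)$, where $\chi$ indicates that the move is allowed. If $\chi=0$, then $\rho+|Z|\gtrsim L$. Hence (7) gives
$$\alpha=F(\Lambda_0)+O\big(\epsilon(\rho+|Z|)^p\big). \tag{8}$$
Under Assumption 2 we have, more precisely,
$$\alpha=F(\Lambda_0)+\ell\epsilon F'(\Lambda_0)\big\langle\nabla A(x)+\nabla_xB(x,u+\ell Z^\perp),Z^\parallel\big\rangle+O\big(\epsilon^2(\rho+|Z|)^p\big). \tag{9}$$

Let $K_x$ be the kernel on $N_x$ that moves from $u$ to $u+\ell Z^\perp$ with probability $F(\Lambda_0)$. Let $B^*=\sup B$.

**Lemma 2.** *There are $\lambda\in(0,1/4]$ and $\vartheta\in(0,1)$ such that $H=e^{\lambda(B^*-B)}$ satisfies $P^kH\le\vartheta^kH+C$ and $P^kH^2\le\vartheta^kH^2+C$. Moreover, $|K_x^kh-\mu_x(h)|\lesssim\vartheta^kH(x,\cdot)$ whenever $|h|\le H(x,\cdot)$.*

Let $p_t(x,x')$ be the transition density of $\overline X$ with respect to $\pi_X$. It is symmetric. For $t\le T$ and $\kappa=1+\sqrt T\operatorname{Lip}(A)$, define
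$$\omega_t(x,x')=t^{-d/2}\exp\big\{-\kappa|x-x'|/\sqrt t-\tfrac12A(x)-\tfrac12A(x')\big\}.$$
Then
$$\int\omega_t(x,x')\,\pi_X(dx')\lesssim1,\qquad \omega_t(x,x_1)\le e^{C|x-x'|/\sqrt t}\,\omega_t(x',x_1). \tag{10}$$

We extend functions on $\mathcal M$ to the tube by making them independent of $u$. Call $\varphi$ *$t$-regular* if, with $\omega=\omega_t(\cdot,x_1)$ for some $x_1$,
$$|\varphi|+t^{1/2}|\nabla\varphi|+t|\nabla^2\varphi|\lesssim\omega,\qquad |\nabla^2\varphi(w)-\nabla^2\varphi(w')|\lesssim t^{-5/4}|w-w'|^{1/2}\big(\omega(w)+\omega(w')\big).$$

**Lemma 3.** *For $t'\in[t,2t]$ and $i\in\{0,1,2\}$, the function $t^i(\partial_t^ip)_{t'}(\cdot,x_1)$ is $t$-regular with weight $\omega_t(\cdot,x_1)$. Moreover, for each $R$, uniformly in $|x-x'|\le R\sqrt t$ as $t\to0$,*
$$t^{d/2}e^{A(x')}p_t(x,x')=(2\pi\sigma^2(x))^{-d/2}e^{-|x-x'|^2/(2t\sigma^2(x))}+o(1). \tag{11}$$

*Operators.* Our operators have the form
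$$Sf(w)=s_0(w)f(w)+\int_{\mathsf S} s_1(w,w')f(w')\,\pi_\epsilon(dw').$$
The adjoint $S^*$ is obtained by swapping the arguments of the kernel $s_1$. Thus $P^*=P$ pointwise. Put
$$\|S\|_H=\sup_{|f|\le H}\ \sup_{w\in\mathsf S}\frac{|Sf(w)|}{H(w)},\qquad \|S\|=\max(\|S\|_H,\|S^*\|_H).$$
The norm $\|\cdot\|$ is submultiplicative. Since $\mu_x(H^2)\lesssim1$, (10) gives the following rule.

**(K)** An integral operator with kernel bounded by $H(w)H(w')\Omega(x,x')$ has norm $O(1)$, provided $\Omega=\omega_t$ or $\Omega(x,x')=\int\omega_t(x,z)\omega_{t'}(z,x')\,\pi_X(dz)$.

Write $\mathcal D\varphi=P\varphi-\varphi-\epsilon^2\mathcal L\varphi$. For $j\ge1$, let $Q_j$ be the integral operator with kernel $p_{j\epsilon^2}(x,x')$, and let $D_j$ be the one with kernel $[\mathcal Dp_{j\epsilon^2}(\cdot,x')](w)$. Set $Q_0=0$ and
$$E_k=P^k-Q_k,\qquad\delta_k=\|E_k\| .$$
Lemmas 2 and 3, rule (K) and $r_\epsilon=1+O(\epsilon^\beta)$ give, for $i,j\geq1$,
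$$\|P^j\|+\|Q_j\|\lesssim1,\qquad\|Q_iQ_j-Q_{i+j}\|\lesssim\epsilon^\beta,\qquad\|PQ_j-Q_{j+1}-D_j\|\lesssim j^{-2}. \tag{12}$$

### 4.2. One step of the chain

Let $t=j\epsilon^2$ and let $\varphi$ be $t$-regular. We claim that
$$P\varphi(w)-\varphi(x)=\epsilon^2\Big\{\langle b_\epsilon(w),\nabla\varphi(x)\rangle+\tfrac12\ell^2a(x,u)\Delta\varphi(x)\Big\}+O\big(j^{-5/4}\rho^p\omega(x)\big), \tag{13}$$
where $b_\epsilon=\ell\epsilon^{-1}\mathbb E[\alpha Z^\parallel]$. Since $\Lambda_0$ is independent of $Z^\parallel$, (8) gives $|b_\epsilon|\lesssim\rho^p$.

Indeed, for an allowed move, Taylor's formula and (10) give
$$\varphi(w+\ell\epsilon Z)-\varphi(w)=\ell\epsilon\langle\nabla\varphi(w),Z\rangle+\tfrac12\ell^2\epsilon^2\langle Z,\nabla^2\varphi(x)Z\rangle+O\big(j^{-5/4}\rho\,e^{C|Z|}\omega(x)\big).$$
Multiply by $\alpha$ and take expectations. The function $\varphi$ is constant along $x+N_x$. Hence $\nabla\varphi(w)$ is tangent at $x$, the normal–normal block of $\nabla^2\varphi(x)$ vanishes, and its tangential trace is $\Delta\varphi(x)$. We may replace $\nabla\varphi(w)$ by $\nabla\varphi(x)$ in the first term, and $\alpha$ by $F(\Lambda_0)$ in the second. Each replacement costs $O(\epsilon j^{-1}\rho^p\omega)$, and $\epsilon\lesssim j^{-1/2}$. The mixed block contributes nothing because it is odd in $Z^\parallel$. This proves (13).

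Under Assumption 2, (9) gives
$$b_\epsilon=b+O(\epsilon\rho^p),\qquad b(x,u)=\ell^2\,\mathbb E\big[F'(\Lambda_0)\{\nabla A(x)+\nabla_xB(x,u+\ell Z^\perp)\}\big]. \tag{14}$$
The function $b$ is tame. Differentiating (5) in $x'$ at $x'=x$ shows that $\mu_x(b)=\frac12\ell^2e^{-A}\nabla m=\bar b(x)$.

**Proposition 2.** *We have $\big\|\sum_{l=0}^{k-1}E_l(I-P)\big\|\lesssim1$.*

*Proof.* The terms $P^l(I-P)$ telescope. Let $\theta$ denote multiplication by the bounded function $a/a_0$. The expression in braces in (13) equals $\theta\mathcal L\varphi+O(\rho^p|\nabla\varphi|)$. Apply this to $\varphi=p_{l\epsilon^2}(\cdot,x')$ and use $\partial_tp=\mathcal Lp$. By Lemma 3 and (K),
$$\|(P-I)Q_l-\theta(Q_{l+1}-Q_l)\|\lesssim\epsilon l^{-1/2}+l^{-5/4}.$$
The main terms telescope, and the errors sum to $O(1+\epsilon\sqrt k)=O(1)$. Now take adjoints. ∎

### 4.3. Comparison with the frozen chain

Given $W_0=x+\epsilon u$, define a frozen chain in $\mathbb R^n$ by $v_0=u$ and the rule
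$$v_{l+1}=v_l+\ell Z_l\quad\text{with probability}\quad F\big(B(x,v_l^\perp+\ell Z_l^\perp)-B(x,v_l^\perp)\big),$$
and $v_{l+1}=v_l$ otherwise. All projections are taken at the initial point $x$, so $(v_l^\perp)$ has kernel $K_x$.

Drive both chains with the same Gaussian and uniform variables. While $W_l=x+\epsilon v_l$, their acceptance probabilities differ by $O(\epsilon(1+|v_l|+|Z_l|)^p)$. This follows from (7) when $(1+\ell)(|v_l|+|Z_l|)\le L$, and is trivial otherwise. Both $|v_l|$ and $|U_l|$ are at most $|u|+\ell\sum_{l'<l}|Z_{l'}|$. Therefore
$$\mathbb P_w(W_l\ne x+\epsilon v_l\text{ for some }l\le i)\lesssim\epsilon(1+i)^p\rho^p. \tag{15}$$

Let $h$ be tame, with $\mu_x(h(x,\cdot))=0$ for all $x$. If the chains agree, (6) gives $|h(X_i,U_i)-h(x,v_i^\perp)|\lesssim\epsilon(1+|v_i|)^p$; again this is trivial for $|v_i|>L$. If they disagree, we use (15) and Cauchy–Schwarz. With Lemma 2 we obtain
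$$|P^ih(w)|\lesssim H(w)\big(\vartheta^i+\epsilon^{1/2}(1+i)^p\big). \tag{16}$$

**Proposition 3.** *Fix $C_0$. For $j\ge 1$ and $0\le i\le C_0\sqrt j$,*
$$\|P^iD_j\|+j\|P^i(D_{j+1}-D_j)\|\lesssim\vartheta^ij^{-1}+(1+i)^pj^{-5/4}+\epsilon^\beta j^{-1/2}.$$

*Proof.* Let $t=j\epsilon^2$. Both $p_t(\cdot,x')$ and $j(p_{t+\epsilon^2}-p_t)(\cdot,x')$ are $t$-regular. By (K), it suffices to bound $|P^i\mathcal D\varphi(w)|$ by $H(w)\omega(x)$ times the right side, for $t$-regular $\varphi$.

By (13) and (14), $\mathcal D\varphi$ is a finite sum of terms $\epsilon^2h(x,u)f(x)$ plus a remainder
$$O\big((j^{-5/4}+\epsilon^\beta j^{-1/2})\rho^p\omega\big).$$
One term has $h=\frac12\ell^2(a-a_0)$ and $f=\Delta\varphi$. If $\beta=2$, the other terms pair the components of $b-\bar b$ with those of $\nabla\varphi$. If $\beta=1$, the whole first-order part belongs to the remainder. Each $h$ is tame and centred, and each $f$ obeys the two bounds required of $\nabla^2\varphi$.

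We have $|X_i-x|\lesssim\epsilon\sum_{l<i}|Z_l|$. Since $i\le C_0\sqrt j$, (10) gives $\mathbb E\,\omega(X_i)^4\lesssim\omega(x)^4$. Lemma 2 gives $\mathbb E\rho(W_i)^{2p}\lesssim H(w)^2$. Hölder's inequality now bounds the contribution of the remainder. It also gives
$$\epsilon^2\,\mathbb E\big|h(X_i,U_i)(f(X_i)-f(x))\big|\lesssim\epsilon^2t^{-5/4}(\epsilon i)^{1/2}H\omega=i^{1/2}j^{-5/4}H\omega .$$
What is left is $\epsilon^2f(x)P^ih(w)$. Apply (16), with $\epsilon^2|f|\lesssim\omega/j$ and $\epsilon^{1/2}\lesssim j^{-1/4}$. ∎

**Proposition 4.** *We have $\lim_{k\to\infty}\limsup_{\epsilon\to0}\delta_k=0$.*

*Proof.* As $E_k$ is self-adjoint, $\delta_k=\|E_k\|_H$. We have $Q_kH^2\lesssim1$. By Lemma 2, starting points with $H(w)>M$ contribute at most $\vartheta^k+C/M$. By Cauchy–Schwarz and Lemma 2, any starting point contributes at most a constant times the square root of the total mass of $|E_k(w,\cdot)|$.

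It therefore suffices to show that this mass tends to zero in the stated double limit, uniformly in $x$ and in bounded $u$. Use the variable $v=(w'-x)/\epsilon$, and let $\gamma=\mathrm N(0,k\sigma^2(x)I_d)\otimes\mu_x$.

For fixed $k$, (6), (7) and (11) show that the densities of $Q_k(w,\cdot)$ and $\gamma$ differ by $o(1)$, uniformly in $x$ and in bounded $v$. The mass of $Q_k(w,\cdot)$ is $1+O(\epsilon)$, and the measures $\gamma$ are tight uniformly in $x$. Hence $Q_k(w,\cdot)-\gamma\to0$ in total variation.

By (15), we may replace $P^k(w,\cdot)$ by the law of $v_k$. Condition on the normal Gaussian variables and on the uniform variables. Then $v_k^\parallel\sim\mathrm N(0,\ell^2n_kI_d)$, where $n_k$ counts the accepted moves. The distance from the law of $v_k$ to $\gamma$ is thus at most
$$\mathbb E\,\|\mathrm N(0,n_kI_d)-\mathrm N(0,ka_0(x)I_d)\|_{\rm TV}+\|K_x^k(u,\cdot)-\mu_x\|_{\rm TV}.$$
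By Lemma 2, the means of the acceptance indicators converge geometrically to $a_0(x)$, and their covariances decay geometrically. So $n_k/k\to a_0(x)$ in $L^2$, and both terms vanish uniformly as $k\to\infty$. ∎

The last ingredient compares the Dirichlet forms of the chain and of the diffusion. It is proved in Appendix A.2.

**Proposition 5.** *For $1\le l\le j$, we have $\|Q_lD_j\|\lesssim(lj)^{-1/2}e_j$.*

### 4.4. Proof of (4)

*The cross terms.* Let $k\ge2$ and $\{i,j\}=\{\lfloor k/2\rfloor,\lceil k/2\rceil\}$, so that $i,j\ge k/3$. Telescoping gives
$$P^iQ_j-Q_k=\sum_{l<i}P^l(PQ_{k-1-l}-Q_{k-l}).$$
Apply (12), write $P^l=Q_l+E_l$, and sum the bound of Proposition 5. In norm,
$$P^iQ_j-Q_k=\sum_{l<i}E_lD_{k-1-l}+O(e_k).$$

Let $N=\lceil\log k/\log(1/\vartheta)\rceil$. For $k/3\le r<k$, define the corrector $\Gamma_r=\sum_{l<N}P^lD_r$. Then $D_r=(I-P)\Gamma_r+P^ND_r$, and Proposition 3 yields
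$$\|\Gamma_r\|\lesssim e_k,\qquad\|\Gamma_{r+1}-\Gamma_r\|\lesssim e_k/k,\qquad\|P^ND_r\|\lesssim k^{-6/5}+\epsilon^\beta k^{-1/2}.$$
Summation by parts and Proposition 2 give $\|\sum_{l<i}E_l(I-P)\Gamma_{k-1-l}\|\lesssim e_k$. Hence
$$\|P^iQ_j-Q_k\|\lesssim e_k+(k^{-6/5}+\epsilon^\beta k^{-1/2})\sum_{l<k}\delta_l. \tag{17}$$

*The recursion.* Expanding $E_iE_j$ shows that
$$E_k=E_iE_j+(P^iQ_j-Q_k)+(P^jQ_i-Q_k)^*-(Q_iQ_j-Q_k). \tag{18}$$
By (12) and (17),
$$\delta_k\le\delta_i\delta_j+C_1e_k+C_1(k^{-6/5}+\epsilon^\beta k^{-1/2})\sum_{l<k}\delta_l. \tag{19}$$

*First induction.* Since $\delta_l\lesssim1$, (19) implies $\delta_k\le\delta_i\delta_j+C_2(k^{-1/5}+\epsilon\sqrt k)$. Choose $k_0$ large and $t_0\le T$ small, so that $C_2(k_0^{-1/5}+\sqrt{t_0})\le1/16$. By Proposition 4, we can also arrange that $\delta_k\le1/8$ for $k_0\le k\le2k_0$ and all small $\epsilon$. Induction gives $\delta_k\le1/8$ for $k_0\le k\le t_0\epsilon^{-2}$.

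*Second induction.* Choose $k_1\ge2k_0$ and $t_1\le t_0$ such that
$$C_1\big\{(3+\log k)k^{-1/5}+\sqrt{t_1}\big\}\le\tfrac18\qquad\text{for all }k\ge k_1 .$$
Choose $M\ge\max(1,2C_1)$, independent of $\epsilon$, such that $\delta_l\le Me_l$ for $1\le l<k_1$.

Let $k_1\le k\le t_1\epsilon^{-2}$, and suppose that $\delta_l\le Me_l$ for $1\le l<k$. Then $\delta_i\delta_j\le\frac38Me_k$ and $\sum_{l<k}\delta_l\le M(2+\log k+k\epsilon^\beta)$. Moreover,
$$(k^{-6/5}+\epsilon^\beta k^{-1/2})(2+\log k+k\epsilon^\beta)\le e_k\big\{(3+\log k)k^{-1/5}+\epsilon\sqrt k\big\}.$$
So (19) gives $\delta_k\le(\frac38+\frac12+\frac18)Me_k=Me_k$.

Finally, $E_k=P^iE_j+E_iQ_j+(Q_iQ_j-Q_k)$ implies $\delta_k\lesssim\delta_i+\delta_j+\epsilon^\beta$. A bounded number of doublings therefore extends $\delta_k\lesssim e_k$ to all $k\le T\epsilon^{-2}$.

*Removing the truncation.* In coordinates, $Q_k(w,\cdot)$ is the measure
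$$p_{k\epsilon^2}(x,x')\,\mathbf 1_{\{|u'|\le L\}}\big(1+O(\epsilon^\beta(1+|u'|)^p)\big)\,\pi_X(dx')\,\mu_{x'}(du').$$
It is thus within $O(\epsilon^\beta)$ of $\nu^x_{k\epsilon^2}$.

The truncated and original chains can separate at step $l$ only if $|U_l|>L/2$ or $(1+\ell)|Z_l|>L/2$. By Lemmas 1 and 2, this happens within $k$ steps with probability $O(kH(w)e^{-cL})=O(H(w)\epsilon^2)$. Since $H\lesssim e^{-B/4}$, (4) follows for $w\in\mathsf S$. Outside $\mathsf S$ its right side exceeds one. ∎

## 5. The Transient Phase

We now prove Theorems 1 and 3. We show that the chain reaches the ridge in $O(\rho)$ steps, and that meanwhile $\Phi(W_k)$ has drift $O(\epsilon^2)$ per step, however steep the density is.

In this section $P$ is the RWM kernel on $\mathbb R^n$, modified only by rejecting proposals with $|Z|>\epsilon^{-1/2}$. From any start, this changes the law of the first $T\epsilon^{-2}$ steps by $O(\epsilon^3)$. In particular (4) remains valid.

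### 5.1. A common setting

*Under Assumption 2*, set $\Phi(x+\epsilon u)=x$, $\mathcal K_0=\mathcal K=\mathbb R^n$ and $G=(1+B^*-B)^{1/2}$.

*Under Assumption 4*, set $G=(1+V/\epsilon^2)^{1/2}$. Let $\Psi_t$ be the complete flow of $-\nabla V/\sqrt{1+|\nabla V|^2}$. For small $v_0>0$, the component $\mathcal U$ of $\{V\le v_0\}$ containing $\mathcal M$ is a compact, forward-invariant neighbourhood of $\mathcal M$ inside $\mathcal B$. By compactness, there is $t_*$ with $\Psi_{t_*}(\mathcal K_0)\subset\mathcal U\cap\{V\le v_0/2\}$. Put $\mathcal K=\Psi_{-t_*}(\mathcal U)$. This is a compact subset of $\mathcal B$. On it, $\sqrt V$ and $|\nabla V|$ are comparable to the distance from $\mathcal M$.

In both cases $G\asymp\rho$ on $\mathcal K$. For $w\in\mathcal K$, $|z|\le\epsilon^{-1/2}$ and a large constant $R$, the following hold.

**(P1)** $G(w+\ell\epsilon z)^2-G(w)^2=-\Lambda(z)+O(\epsilon|z|)$.

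**(P2)** $\nabla\Lambda$ has Lipschitz constant $O(1)$. If $\rho(w)>R$, there is a unit vector $e$ with $D\Phi(w)e=0$ and $\partial_e\Lambda(0)\ge c\rho$.

**(P3)** Let $\xi\neq0$ be the gradient at $w$ of a component of $\Phi$, and let $z^*$ be the reflection of $z$ in the hyperplane orthogonal to $\xi$. Then $|\xi|\,|\Lambda(z)-\Lambda(z^*)|\lesssim\epsilon\rho(1+|z|)^3$.

Property (P1) and the first part of (P2) are immediate. In the affine case, take $e$ along $\nabla_uB$ and use (2). Then (P3) follows from $|\nabla A|+|\nabla_xB|\lesssim1+|u|$, which is shown in the proof of Lemma 1.

In the Gibbs case, take $e=-\nabla V/|\nabla V|$. As $\Phi$ is constant along orbits, $D\Phi\,\nabla V=0$. Differentiating this identity gives $|\nabla^2V\,\xi|\lesssim|\nabla V|\lesssim\epsilon\rho$. Now
$$\Lambda(z)=-\ell\epsilon^{-1}\langle\nabla V(w),z\rangle-\tfrac12\ell^2\langle z,\nabla^2V(w)z\rangle+O(\epsilon(1+|z|)^3).$$
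The reflection preserves the first term and changes the second by $O(|z|^2|\nabla^2V\,\xi|/|\xi|)$. This gives (P3).

**Proposition 6.** *For $w\in\mathcal K$, we have $|\mathbb E_w[D\Phi(w)(W_1-w)]|\lesssim\epsilon^2$. Consequently $|(P-I)(\varphi\circ\Phi)|\lesssim\epsilon^2\|\varphi\|_{C^2}$ on $\mathcal K$.*

*Proof.* Expectations below are restricted to $|Z|\le\epsilon^{-1/2}$. Let $\Lambda^{(s)}(z)=s\Lambda(z)+(1-s)\Lambda(z^*)$, and let $F'\in[0,1]$ be the almost-everywhere derivative of $F$. By reflection symmetry and (P3),
$$\big|\mathbb E[\langle\xi,Z\rangle F(\Lambda(Z))]\big|=\tfrac12\big|\mathbb E[\langle\xi,Z\rangle\{F(\Lambda(Z))-F(\Lambda(Z^*))\}]\big|\lesssim\epsilon\rho\int_0^1\mathbb E\big[(1+|Z|)^4F'(\Lambda^{(s)}(Z))\big]ds .$$
We show that the last expectation is $O(1/\rho)$. This is trivial if $\rho\le R$.

Otherwise, the reflection fixes $e$, so (P2) gives $\partial_e\Lambda^{(s)}\ge c\rho/2$ on a ball $|z|\le c'\rho$. Since $\int F'\le1$, the integral of $F'(\Lambda^{(s)})$ over any chord of this ball parallel to $e$ is at most $2/(c\rho)$. Bound $(1+|z|)^4e^{-|z|^2/2}$ by $Ce^{-|z'|^2/4}$, where $z'$ is the part of $z$ orthogonal to $e$, and integrate over $z'$. The ball contributes $O(1/\rho)$. So does its complement, by the Gaussian tail bound.

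This proves the first claim. The second follows by Taylor's formula. ∎

Let $\tau=\inf\{k\geq0:\rho(W_k)\le R\text{ or }W_k\notin\mathcal K\}$.

**Proposition 7.** *For $R$ large and $w\in\mathcal K_0$, we have $\mathbb E_w\tau\lesssim\rho(w)$ and $\mathbb P_w(W_\tau\notin\mathcal K)\lesssim\epsilon^\beta$.*

*Proof.* Consider a point of $\mathcal K$ with $\rho>R$. By (P2), $\Lambda(z)\ge\langle\nabla\Lambda(0),z\rangle-C$ for $|z|\le1$. Hence $\mathbb E[\Lambda_+;|Z|\le1]\ge c\rho-C$. Also $-rF(r)\le1-F(0)r_+$ for all $r$. Concavity of the square root and (P1) give
$$PG-G\le\frac{C-c\rho}{2G}\le-c_1<0,$$
once $R$ is large. Optional stopping proves the first claim. In the affine case the second claim is trivial.

In the Gibbs case, $|\nabla V|\lesssim\sqrt V$ near $\mathcal K$, so the increments of $G$ are $O(|Z|)$. On $\{\tau>N\}$, the martingale part of $G(W_{k\wedge\tau})$ at time $N$ is at least $c_1N-G(w)$. Take $N=\lceil C_3/\epsilon\rceil$ with $C_3$ large. Since $G(w)\lesssim1/\epsilon$, Chebyshev's inequality gives $\mathbb P(\tau>N)\lesssim\epsilon$.

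Let $\Theta=V\circ\Psi_{t_*}$. It satisfies $\Theta\le v_0/2$ on $\mathcal K_0$ and $\Theta=v_0$ on $\partial\mathcal K$. Its gradient vanishes on $\mathcal M$. It is non-increasing along the flow, so $\langle\nabla\Theta,\nabla V\rangle\ge0$. Uniformly on compact subsets of $\mathcal K\setminus\mathcal M$,
$$\mathbb E[ZF(\Lambda)]\to-F(\infty)(2\pi)^{-1/2}\,\nabla V/|\nabla V| .$$
It follows that $P\Theta-\Theta\le o(\epsilon)$ uniformly on $\mathcal K$.

Up to time $N\wedge\tau$, the drift of $\Theta(W_k)$ is therefore at most $o(1)$. Its martingale part has variance $O(N\epsilon^2)=O(\epsilon)$. Leaving $\mathcal K$ requires $\Theta(W_\tau)\ge v_0-C\epsilon^{1/2}$. By Chebyshev's inequality, this happens by time $N$ with probability $O(\epsilon)$. ∎

### 5.2. Proof of Theorems 1 and 3

Let $k\geq2$ and let $g:\mathbb R^n\to[0,1]$ be measurable. Put $\varphi_j(x)=\nu^x_{j\epsilon^2}(g)$. This is $e^{j\epsilon^2\mathcal L}$ applied to a function with values in $[0,1]$. By Lemma 3 and (10),
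$$\|\varphi_j\|_{C^2}\lesssim(j\epsilon^2)^{-1},\qquad\|\varphi_{j+1}-\varphi_j\|_\infty\lesssim j^{-1}. \tag{20}$$

The map $\Phi$ agrees with the nearest-point projection to first order on $\mathcal M$. Hence $|\Phi(W_\tau)-X_\tau|\lesssim\epsilon^2$ when $\rho(W_\tau)\le R$. On $\{\tau\le k/2,\ W_\tau\in\mathcal K\}$, (4) and (20) therefore give
$$P^{k-\tau}g(W_\tau)=\varphi_{k-\tau}(\Phi(W_\tau))+O(e_k).$$
For any integer $N\le k/2$, the strong Markov property, optional stopping and Proposition 7 yield
$$\mathbb E_wg(W_k)-\varphi_k(\Phi(w))=\mathbb E_w\!\!\sum_{l<\tau\wedge N}\!\big[P(\varphi_{k-l-1}\circ\Phi)-\varphi_{k-l}\circ\Phi\big](W_l)+O\big(e_k+\mathbb P_w(\tau>N)\big). \tag{21}$$

Take $N=\lfloor k/2\rfloor$. Each summand is $O(1/k)$ by Proposition 6 and (20). By Proposition 7 and Markov's inequality, the right side is $O(\rho(w)/k+\epsilon^\beta)$, uniformly in $g$. This is Theorem 3 when $\beta=1$. It is Theorem 1 when $\beta=2$, because $\epsilon^2\le T/k$. ∎

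*Proof of Corollary 1.* Under both $\nu_t^x$ and $\pi_\epsilon$, the conditional law of $U$ given $X$ is $\mu_X$. Their distance is thus the distance between their $X$-marginals, and (a) follows.

For (b), Theorem 1 and the Markov property give convergence of the finite-dimensional distributions. The increments of $X_k$ are bounded by $\ell\epsilon|Z|$, and their conditional means are $O(\epsilon^2)$ by Proposition 6. Burkholder's inequality gives $\mathbb E|X_k-X_j|^4\lesssim(\epsilon^2|k-j|)^2$. Hence the linearly interpolated paths are tight, and the largest jump tends to zero. ∎

## 6. Conclusions/Future work

The diffusion of [3] describes the full law of RWM out of stationarity, with an explicit error. Its own distance to equilibrium is, asymptotically, that of the algorithm. Three questions remain.

- We have not tracked the dependence of the constants on the dimension or on $T$.
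- We have treated a constant $\ell$ only, and not the position-dependent steps of [3, Theorem 2].
- The rate $\epsilon^2$ uses the smoothness of $F$. We have not determined the best rate for $\min(1,e^r)$ from a start on an affine ridge.

## Appendix A. Proofs

### A.1. Proofs of Lemmas 1–3

*Proof of Lemma 1.* Integrating the two gradient bounds of Assumption 3(a) along rays gives
$$-C\rho^q\le B(x,u)-B(x,0)\le C-c|u|^q .$$
As $\mu_x$ has mass one, $B(x,0)$ is bounded. The bounds on $B$ follow, and so does $\inf a_0>0$.

Let Assumption 2 hold. Taking $u$ in (2) to be a unit vector along $\nabla_uB(x,0)$ shows that this gradient is bounded. So the gradient bounds hold with $q=2$, and the bounds on $B$ follow as above. A function bounded above with Lipschitz gradient satisfies $|\nabla B|^2\le2\operatorname{Lip}(\nabla B)(B^*-B)$. Hence $|\nabla B|\lesssim1+|u|$, and $B$ is tame.

The integrand defining $\bar a$, including the factor $e^{B}$, has a locally Lipschitz gradient in $(x,x')$. Its first and second derivatives are $O((\rho+|Z|)^pe^{-c|u|^2})$. So $\bar a$ has a bounded Lipschitz gradient, and so does $a_0(x)=\bar a(x,x)$.

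By reversibility, $e^{A(x)}\bar a(x,x')$ is symmetric, and hence at most $\min(e^{A(x)},e^{A(x')})$. Its ratio to $\sqrt{m(x)m(x')}$ is therefore bounded and symmetric, and equals one on the diagonal. The gradient of this ratio must vanish on the diagonal, and it is uniformly Lipschitz for $|x-x'|\le1$. This gives (5).

Under Assumption 4, parts (a) and (c) of Assumption 3 follow from the formula for $\mu_x$ and from Taylor's formula. The substitution $\eta=\Sigma(x)^{1/2}u$ gives
$$a_0(x)=\iint F\big(\tfrac12(|\eta|^2-|\eta'|^2)\big)\,\mathrm N(\eta,\ell^2\Sigma(x))(d\eta')\,\mathrm N(0,I)(d\eta).$$
In a smooth orthonormal normal frame, this is smooth in $x$ for any bounded $F$. Hence (b) holds. ∎

*Proof of Lemma 2.* For $\lambda'\in\{\lambda,2\lambda\}$, let $f(r)=F(r)(e^{-\lambda'r}-1)$ and $\widetilde H=e^{\lambda'(B^*-B)}$. Then $K_x\widetilde H/\widetilde H-1=\mathbb Ef(\Lambda_0)$. For $r<0$ we have $f(r)\le\lambda'|r|e^{-|r|/2}\le\lambda'$. For $r\ge0$ we have $f(r)\le0$, and $f(r)\le-F(0)/2$ when $r$ is large.

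Consider the event $\{|Z+u/|u||\le\eta\}$, for a small fixed $\eta>0$. Its probability $c_0>0$ does not depend on $u$. On this event, for large $|u|$, Assumption 3(a) gives $\langle\nabla_uB(x,u+s\ell Z^\perp),Z^\perp\rangle\ge c|u|^{q-1}$ for $s\in[0,1]$. Hence $\Lambda_0\ge c\ell|u|^{q-1}$. Also $|u+\ell Z|\le|u|$, so $\chi=1$.

Choose $2\lambda\le c_0F(0)/4$. Then $\mathbb Ef(\Lambda_0)$ and $\mathbb E[\chi f(\Lambda_0)]$ are at most $-c_0F(0)/4$ for large $|u|$, and at most $1$ everywhere. On allowed moves, (7) shows that both $\Lambda$ and the increment of $B$ equal $\Lambda_0+o(1)$, uniformly. As $F(r)e^{-\lambda'r}\le1$, we get $P\widetilde H/\widetilde H-1=\mathbb E[\chi f(\Lambda_0)]+o(1)$. So both $P$ and $K_x$ map $\widetilde H$ below $\vartheta\widetilde H+C$. Iterating gives the first claim.

On any bounded set of $u$, we have $K_x(u,du')\ge c\mathbf 1_{\{|u'|\le1\}}du'$, uniformly in $x$. Harris' theorem [7] states that a geometric drift inequality, with minorisation on a large enough sublevel set, gives geometric convergence in the weighted supremum norm. Its constants depend only on those of the two hypotheses. The second claim follows after increasing $\vartheta$. ∎

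*Proof of Lemma 3.* The operator $\mathcal L$ is uniformly elliptic with bounded Lipschitz coefficients. We use two standard facts.

- For bounded $t$, we have $e^{A(x')}p_t(x,x')\le Ct^{-d/2}e^{-c|x-x'|^2/t}$. See [6, Ch. 1] for $\mathbb R^d$ and [18] for compact $\mathcal M$.
- Suppose that $\partial_tf=\mathcal Lf$ and $|f|\le1$ on a parabolic cylinder of small radius $r$. On the cylinder of half that radius, $r|\nabla f|$, $r^2|\nabla^2f|$, $r^2|\partial_tf|$ and $r^{5/2}[\nabla^2f]_{C^{1/2}}$ are $O(1)$. This is the interior Schauder estimate [6, Ch. 3].

By the first fact, $p\lesssim\omega_t(x,x_1)$ on a cylinder of radius $c\sqrt t$ around $(t',x)$. Apply the second fact there. The coefficients do not depend on time, so time derivatives solve the same equation and the argument can be repeated. For points more than $c\sqrt t$ apart, the Hölder bound follows from the pointwise bound.

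For (11), write the stochastic differential equation in normal coordinates at $x$. It shows that $(\overline X_t-x)/\sqrt t$ is within $O(\sqrt t)$ in $L^2$ of an $\mathrm N(0,\sigma^2(x)I_d)$ vector. The rescaled densities are locally Lipschitz, uniformly in $x$ and $t$, by the first part and the symmetry of $p_t$. They therefore converge locally uniformly. ∎

### A.2. Proof of Proposition 5

Let $\psi=p_{l\epsilon^2}(\cdot,x_0)$, $\varphi=p_{j\epsilon^2}(\cdot,x_1)$ and $s=\ell^2\epsilon^2$. Put
$$\Omega=\int\omega_{l\epsilon^2}(x_0,x)\,\omega_{j\epsilon^2}(x,x_1)\,\pi_X(dx).$$
For a symmetric density $J$, write
$$\mathcal E_J(\psi,\varphi)=\tfrac12\iint(\psi(x')-\psi(x))(\varphi(x')-\varphi(x))\,J(x,x')\,dx\,dx' .$$
Let $J_\epsilon$ be the joint density of $(X_0,X_1)$ on the event of acceptance, under the initial measure $\pi_\epsilon|_{\mathsf S}$. By reversibility, the kernel of $Q_lD_j$ is
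$$-\mathcal E_{J_\epsilon}(\psi,\varphi)-\epsilon^2\int\psi\,\mathcal L\varphi\;r_\epsilon\,d\pi_X. \tag{22}$$

*A reference density.* Let $\mathcal L'=\sigma^{-2}\mathcal L=(2m)^{-1}\operatorname{div}(m\nabla)$. Let $\bar J_r$ be the joint density at times $0$ and $r$ of the $\mathcal L'$-diffusion, under the initial measure $m\,dx$. Conjugation by $\sqrt m$ turns $\mathcal L'$ into $\frac12\Delta-\Delta\sqrt m/(2\sqrt m)$, whose potential is bounded. By the Feynman–Kac formula,
$$\bar J_r(x,x')=\sqrt{m(x)m(x')}\,g_r(x,x')\,(1+O(r)),$$
where $g_r$ is the heat kernel of $\frac12\Delta$ on $\mathcal M$. We claim that
$$|J_\epsilon-\bar J_s|(x,x')\lesssim\epsilon^\beta\,e^{A(x)}\,\epsilon^{-d}e^{-c|x-x'|^2/\epsilon^2}. \tag{23}$$
Since $1-\chi\lesssim\epsilon^2(\rho+|Z|)^p$, the indicator $\chi$ can be removed from the leading terms below at a cost covered by (23).

Under Assumption 2, removing $\chi$ from $J_\epsilon$ leaves $e^{A(x)}\bar a(x,x')g_s(x,x')$. So (23) follows from (5).

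Now let $\beta=1$. We may assume $|x-x'|\lesssim\epsilon L$, since otherwise $J_\epsilon=0$ and the Gaussian bound on $g_s$ suffices. The density $J_\epsilon$ is an integral over $u\in N_x$ and $u'\in N_{x'}$. Replace $u'$ by its projection $\bar u$ on $N_x$; the Jacobian is $1+O(|x-x'|)$. On allowed moves, (6) gives
$$\ell Z^\perp=\bar u-u+O(\epsilon(\rho+|Z|)^2),\qquad|Z|^2=\frac{|x-x'|^2}{s}+\frac{|\bar u-u|^2}{\ell^2}+O(\epsilon(\rho+|Z|)^3).$$
These errors, and the one in (7), are uniformly $o(1)$. Writing $\hat g_s=(2\pi s)^{-d/2}e^{-|x-x'|^2/2s}$, we get
$$J_\epsilon=e^{A(x)}\hat g_s\iint\chi\,\big\{F(B(x,\bar u)-B(x,u))+O(\epsilon(\rho+|Z|)^p)\big\}\,\mathrm N(u,\ell^2I)(d\bar u)\,\mu_x(du).$$
Thus $J_\epsilon-m(x)\hat g_s$ obeys the bound in (23).

The same holds for $\bar J_s-m(x)\hat g_s$. In the affine case this is clear, since $g_s=\hat g_s$. In the compact case, the small-time expansion [12], [2, Ch. 2] states that near the diagonal
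$$g_s=(2\pi s)^{-d/2}e^{-\mathrm d^2/2s}\big(1+O(\mathrm d+s)\big)+O(s),$$
where $\mathrm d$ is geodesic distance. We have $\mathrm d^2=|x-x'|^2+O(|x-x'|^4)$. The additive error $O(s)$ is absorbed by taking a geometric mean with the Gaussian upper bound on $g_s+\hat g_s$. This proves (23).

*Conclusion.* By (23), Lemma 3 and (10),
$$|\mathcal E_{J_\epsilon}(\psi,\varphi)-\mathcal E_{\bar J_s}(\psi,\varphi)|\lesssim\epsilon^\beta(lj)^{-1/2}\,\Omega .$$
Next, $(I-e^{s\mathcal L'})\varphi=-s\mathcal L'\varphi+\int_0^s(I-e^{r\mathcal L'})\mathcal L'\varphi\,dr$. Integrating against $\psi\,m\,dx$ gives
$$\mathcal E_{\bar J_s}(\psi,\varphi)=-\epsilon^2\int\psi\,\mathcal L\varphi\,d\pi_X+\int_0^s\mathcal E_{\bar J_r}(\psi,\mathcal L'\varphi)\,dr .$$
Since $\mathcal L'\varphi=\sigma^{-2}\partial_tp$, Lemma 3 gives $|\nabla\mathcal L'\varphi|\lesssim(j\epsilon^2)^{-3/2}\omega_{j\epsilon^2}(\cdot,x_1)$. The last integral is therefore $O(l^{-1/2}j^{-3/2}\Omega)$.

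Finally, replacing $r_\epsilon$ by $1$ in (22) costs $O(\epsilon^\beta j^{-1}\Omega)$. The main terms cancel, so (22) is $O((lj)^{-1/2}e_j\Omega)$. Rule (K) finishes the proof. ∎

### A.3. Proof of Proposition 1

(a) Here $a_0$ is constant. By the symmetry of the proposal, the inequality $yy'/(y+y')<(y+y')/4$ for distinct positive $y,y'$ gives $a_0<1/2$. On the other hand, $a(u)\to1/2$ as $|u|\to\infty$. We enlarge $R$ so that $a-a_0\ge c>0$ on $\{\rho>R\}$.

Take the test function $g(x)=1-p_t(0,x)/\sup p_t(0,\cdot)$, and let $f=e^{t\mathcal L}g$. The function $f$ is even, so $f'(0)=0$. Moreover $\frac12\sigma^2f''(0)=\mathcal Lf(0)$ is a positive multiple of $\int|\partial_xp_t(0,x)|^2\,\pi_X(dx)$. Hence $f''(0)>0$.

Apply (21) with $N=\lfloor\epsilon^{-3/2}\rfloor$. The increments of $G=(1+u^2/2)^{1/2}$ are $O(|Z|)$, and $G(w)\lesssim1/\epsilon$. The martingale argument of Proposition 7, with fourth moments, gives $\mathbb P(\tau>N)\lesssim N^{-2}\lesssim\epsilon^3$. Proposition 6 and Burkholder's inequality give $\max_{l\le N}|X_l|\le\epsilon^{1/8}$, except with probability $O(\epsilon^4)$.

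In this example $|\Lambda-\Lambda_0|\lesssim\epsilon|Z|$, uniformly in $u$. By Taylor's formula, the $l$-th summand in (21) is
$$\epsilon^2\Big\{\tfrac12\ell^2(a(U_l)-a_0)\,\varphi''_{k-l-1}(X_l)+O\big(|\varphi'_{k-l-1}(X_l)|+\epsilon^{1/2}\big)\Big\}.$$
It is always $O(\epsilon^2)$. When $|X_l|\le\epsilon^{1/8}$, the two derivatives are $f''(0)+o(1)$ and $o(1)$, so the summand is at least $c\epsilon^2$.

To reach $\{\rho\le R\}$, the coordinate $U$ must travel a distance of at least $|u|-R$. Wald's identity gives $\mathbb E[\tau\wedge N]\ge c(|u|-R)$. The left side of (21) is thus at least $\epsilon^2(c|u|-C)$. This proves (a) for $u_1$ large.

(b) Let $\zeta\ge0$ be smooth, supported in $[1.2,1.8]$, and equal to one on $[1.4,1.6]$. Put
$$B(u)=\mathrm{const}-2\log(1+u^2)-\sum_{j\ge1}4^j\zeta(2^{-j}u).$$
Then $B''$ is bounded, second moments are finite, $a_0$ is constant, and $A'$ is bounded and Lipschitz. So the hypotheses of [3, Theorem 1] hold.

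By reversibility, an accepted move from the origin has density $O(1/\epsilon)$ with respect to $\pi_\epsilon$. Later steps preserve this bound. Away from the origin, the law of $W_l$ thus has density $O(l/\epsilon)$.

Within $k$ steps, $U$ therefore visits $[1.4\cdot2^j,\,1.6\cdot2^j]$ with probability $O(k^2\epsilon^{-1}e^{-4^j})$. It jumps over this interval with probability $O(ke^{-c4^j})$. Let $j$ be the least integer with $4^j\ge C\log\epsilon^{-1}$, for a large $C$. Then $\mathbb P(U_k>2^{j+1})\lesssim\epsilon$, whereas
$$\mu_x(u>2^{j+1})\gtrsim8^{-j}\gtrsim(\log\epsilon^{-1})^{-3/2}.$$
This proves (b). ∎
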